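\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CE}{\mathcal E}
\newcommand{\CK}{\mathcal K}
\newcommand{\CP}{\mathcal P}
\newcommand{\CQ}{\mathcal Q}
\newcommand{\CW}{\mathcal W}
\newcommand{\CU}{\mathcal U}
\newcommand{\CT}{\mathcal T}
\newcommand{\CV}{\mathcal V}
\newcommand{\CG}{\mathcal G}
\newcommand{\CL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exploiting Submodularity without Coordinates\\ by Nearest-Neighbor Consensus}
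\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Anisotropic consensus-based optimization benefits from additive separability when its noise is aligned with the components of the objective. We show that a different consensus mechanism needs neither separability nor alignment. Full separability says that certain mixed second differences vanish. We only ask that they be nonpositive, along complementary directions of a convex cone that is unknown to the algorithm. For smooth objectives, this means exactly that the gradient flow preserves the order induced by the cone. The class contains the submodular functions of every orthonormal frame, however dense their couplings, the convex functions, and nonconvex functions attached to orders that are not lattices.

We prove that a chain of particles, each attracted to its two neighbors and driven by gradient steps with slowly increasing step size, minimizes such functions globally in polynomial time, given one vector that orients the cone. In the smooth case, the number of gradients needed for a given relative accuracy depends neither on the dimension nor on the cone. For nonsmooth submodular functions in an unknown frame, the number of function evaluations is linear in the dimension. The orienting vector can be computed for strictly submodular objectives and for separable objectives with elastic couplings on an arbitrary graph. In general, omitting it makes the problem exponentially hard, and deciding whether an aligned frame exists is NP-hard.
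\end{abstract}

{\small\noindent\textbf{Keywords:} global optimization, derivative-free optimization, interacting particles, additively separable functions, submodular functions, monotone dynamical systems

\smallskip\noindent\textbf{AMS subject classifications:} 90C26, 90C56, 65K10, 37C65, 68Q25}

\section{Introduction}

Minimizing a general nonconvex function of $D$ variables takes exponentially many evaluations, so every efficient global method rests on a structural hypothesis. Bonandin, Riedl and Veneruso \cite{BRV} identified one for anisotropic consensus-based optimization (CBO) \cite{PTTM,CJLZ}. If the objective is a sum of functions of disjoint groups of coordinates, then the mean-field dynamics splits into independent low-dimensional dynamics. This mechanism has two restrictions. The groups may not interact, and they must line up with the axes of the noise. The experiments in \cite{BRV} show that a rotation removes the benefit, and that paper asks for a method that adapts to the structure of the objective.

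We start from the fully separable case and relax both restrictions. A function $\CE$ is a sum of functions of single coordinates exactly when
\[
\CE(x+v+w)+\CE(x)=\CE(x+v)+\CE(x+w)
\]
for all $x$ and all orthogonal vectors $v,w$ in the nonnegative orthant. We replace the identity by an inequality, and the orthant by an unknown cone.

For a closed convex cone $\CK\subset\R^D$, let $\CK^*=\{w:\ip vw\ge0\text{ for all }v\in\CK\}$. A pair $(v,w)\in\CK\times\CK^*$ is \emph{complementary} if $\ip vw=0$. A continuous function $\CE$ is \emph{$\CK$-submodular} if
\begin{equation}\label{eq:sub}
\CE(x+v+w)+\CE(x)\le\CE(x+v)+\CE(x+w)
\end{equation}
for all $x\in\R^D$ and all complementary pairs $(v,w)$.

\begin{assumption}[hidden submodularity]\label{ass:sub}
The objective is $\CK$-submodular for some closed convex cone $\CK$ that is acute, that is, $\CK\subset\CK^*$. The algorithm is not given $\CK$.
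\end{assumption}

For a rotated orthant, this is ordinary submodularity in an unknown orthonormal frame. For the Lorentz cone, it includes convexity. Section~\ref{sec:sub} gives further examples and shows that, for smooth objectives, any cone can be replaced by an acute one.

Our scheme uses particles $X^0,\dots,X^N$, where $N\ge2$. The two ends are held at anchors $X^0=a$ and $X^N=b$, and the others start at $X^i_0=a+\frac iN(b-a)$. For $0<i<N$ and $0\le h<H$, the update is
\begin{equation}\label{eq:scheme}
X^i_{h+1}=X^i_h-\frac25\Big(X^i_h-\frac{X^{i-1}_h+X^{i+1}_h}{2}\Big)-\alpha_{h+1}\,g^i_h .
\end{equation}
Here $g^i_h$ is a gradient at $X^i_h$, or an estimate of one built from function values. Given a smoothness constant $\beta$, we set
\begin{equation}\label{eq:param}
\gamma=\frac1{80N^2},\qquad \alpha_h=\frac\gamma\beta(1+\gamma)^h,\qquad H=\Big\lfloor\frac{\log N}{\log(1+\gamma)}\Big\rfloor\le81N^2\log N .
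\end{equation}
The output is the best particle at time $H$. This is not the CBO scheme of \cite{BRV}: the Gibbs-weighted consensus point has been replaced by the plain average of two neighbors and a gradient step. No operation in \eqref{eq:scheme} refers to a coordinate system or to an order.

\subsection{Contributions and main result}

The following statement is informal. The rigorous versions are Theorems~\ref{thm:grad} and~\ref{thm:zero} and Corollary~\ref{cor:free}.

\begin{theorem}\label{thm:informal}
Let the objective satisfy Assumption~\ref{ass:sub} and the regularity conditions of Section~\ref{sec:reg}.
\begin{enumerate}
\item[(i)] If it is $\beta$-smooth and the anchors bracket a global minimizer, then \eqref{eq:scheme} attains the global minimum up to $\eps\beta|b-a|^2$ with $O(\eps^{-9}\log(2/\eps))$ gradient evaluations. The constant is absolute.
\item[(ii)] Without smoothness, one vector orienting the cone suffices for global minimization with a number of function evaluations polynomial in $D$ and $1/\eps$.
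\item[(iii)] Suppose the objective is submodular in an unknown orthonormal frame, with partial derivatives bounded by one and a minimizer in the cube $[-1,1]^D$ of that frame. Given only the diagonal of the cube, accuracy $\eps D$ costs $D\operatorname{poly}(1/\eps)$ function evaluations, with $N$ and $H$ independent of $D$.
\item[(iv)] For strictly submodular objectives, and for separable objectives with elastic couplings on an arbitrary graph, polynomial cost is achieved without any orienting vector.
\end{enumerate}
\end{theorem}

Parts (i)--(iii) tolerate arbitrary perturbations with polynomially small gradients. Section~\ref{sec:limits} shows that, without an orienting vector, the general problem requires of order $e^{D/8}$ evaluations.

\begin{remark}[mechanism]\label{rem:mech}
In a continuum picture, a chain of stiffness $k$ at rest in a landscape $F$ solves $ku''=\nabla F(u)$. Hence $P=F(u)-\frac k2|u'|^2$ is constant along it. Clearly $P\le F$ at every point that the chain visits. We show that $P\le\min F$, whether or not the chain passes near a minimizer. Thus, at rest, the excess of the objective along the chain is at most the elastic energy. Softening the springs, which is what increasing $\alpha_h$ does, then reduces the sum of the two geometrically. The algorithm never has to wait for a rare barrier crossing.
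\end{remark}

The closest complexity results are the following.
\begin{itemize}
\item Fiedler and Roith \cite{FR} treat objectives that are fully separable after a linear change of variables. They estimate the frame from sampled Hessians, at a cost at least quadratic in $D$, and then run CBO. They leave approximate separability open. Frames are also recovered in \cite{BMWS}, and \cite{HO} analyzes quantum and classical algorithms for rotated block-separable functions. These recovery methods use the vanishing of mixed derivatives. Under Assumption~\ref{ass:sub}, no mixed derivative need vanish, and deciding whether a suitable frame exists is NP-hard (Proposition~\ref{prop:np}).
\item With known coordinates, Bach \cite{Bach} minimizes continuous submodular functions through a generalization of the Lov\'asz extension \cite{Lov}. Axelrod, Liu and Sidford \cite{ALS} do so with nearly linearly many evaluations, and with a much better dependence on $\eps$ than ours. These methods discretize and sort individual coordinates, so they need the frame and the lattice operations.
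\end{itemize}
We know of no earlier polynomial bound for submodular minimization in an unknown frame. Nor do we know of one for the class \eqref{eq:sub} with a general cone, even when that cone is given.

\subsection{Organization}

Section~\ref{sec:ass} discusses the assumptions. Section~\ref{sec:main} states the main results and proves those on the derivative-free scheme. Section~\ref{sec:proofs} contains the proofs for the smooth setting. Section~\ref{sec:limits} gives the two hardness results, and Section~\ref{sec:concl} concludes.

\subsection{Chains of coupled systems in earlier work}

The idea closest to ours is threshold saturation in coding theory \cite{KRU}. There, copies of a monotone recursion are coupled along a line, and the fixed points of the coupled system are governed by the global minimizer of a potential \cite{TTK,YJNP}. Comparison arguments of this kind have also been made for the degradation order on channels \cite{KYMP}. Those works determine asymptotic thresholds of given recursions. Here we need a quantitative inequality for every chain, with no gap between local and global minima, because that is what yields an iteration count and robustness to errors.

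That a deeper well invades a shallower one is classical for reaction-diffusion equations \cite{FM}. Coupled gradient descents were proposed as a heuristic in \cite{SVD}. The differential form of \eqref{eq:sub} is the quasimonotonicity condition of monotone dynamics \cite{HS}, and substitutes for lattice operations built from cone projections appear in \cite{GST}. Lemma~\ref{lem:comp} adapts the Lewy--Stampacchia estimate for obstacle problems \cite{LS}. Our gradient estimator follows \cite{NS,Sha}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1=(1,\dots,1)$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. We write $x\preceq y$ if $y-x\in\CK$, and $[a,b]=\{x:a\preceq x\preceq b\}$. Arithmetic and function values are exact.

By Moreau's decomposition \cite{Mor}, every $z\in\R^D$ can be written uniquely as
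\[
z=z^+-z^-,\qquad z^+\in\CK^*,\quad z^-\in\CK,\quad \ip{z^+}{z^-}=0 .
\]
The map $z\mapsto z^+$ is the projection onto $\CK^*$. It is $1$-Lipschitz, it is the gradient of $\frac12|z^+|^2$, and it vanishes exactly on $-\CK$. For an acute cone, $\ip{u-z}{u+z}=|u|^2-|z|^2$ gives
\begin{equation}\label{eq:norm}
-u\preceq z\preceq u\quad\Longrightarrow\quad|z|\le|u| .
\end{equation}

\section{Assumptions on the objective and its cone}\label{sec:ass}

\subsection{Submodularity assumption}\label{sec:sub}

The $\CK$-submodular functions form a convex cone that contains all affine functions and all multiples of $|x|^2$. The class is invariant under translations, and hence under smoothing. It is also invariant under $x\mapsto-x$, and it does not change if $\CK$ is replaced by $-\CK$ or $\CK^*$. The next lemma is standard, and we include its short proof.

\begin{lemma}\label{lem:flow}
Let $F$ be $\beta$-smooth and let $\CK$ be any closed convex cone. The following are equivalent.
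\begin{enumerate}
\item[(a)] $F$ is $\CK$-submodular.
\item[(b)] $\ip w{\nabla F(x+v)-\nabla F(x)}\le0$ for all $x$ and all complementary pairs $(v,w)$.
\item[(c)] The flow $\dot x=-\nabla F(x)$ preserves $\preceq$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating or integrating in the direction $w$ shows that (a) and (b) are equivalent. Under (c), take the solutions with $x(0)=x$ and $y(0)=x+v$. The function $\ip w{y(t)-x(t)}$ is nonnegative and vanishes at $t=0$. Its derivative there is nonnegative, which is (b).

Under (b), take two solutions and put $w=(x-y)^+$ and $v=(x-y)^-$. Then $y=(x-w)+v$, so
\[
\tfrac{d}{dt}\tfrac12|w|^2=\ip w{\nabla F(y)-\nabla F(x)}\le\ip w{\nabla F(x-w)-\nabla F(x)}\le\beta|w|^2 .
\]
Gr\"onwall's inequality gives (c).
\end{proof}

In particular, a gradient flow that preserves the order of $\CK$ also preserves that of $\CK^*$. It therefore preserves the order of the acute cone $\CK\cap\CK^*$. From now on, $\CK$ is acute.

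\begin{example}
(i) Let $\CK=R\,\R^D_+$ with $R$ orthogonal. Then \eqref{eq:sub} says that $y\mapsto\CE(Ry)$ is submodular. For $C^2$ functions, this means that all mixed second derivatives in $y$ are nonpositive. Examples are
\[
\sum_jg_j(y_j)+\sum_{j<l}\psi_{jl}(y_j-y_l)+\phi\Big(\sum_j\chi_j(y_j)\Big),
\]
with arbitrary continuous $g_j$, convex $\psi_{jl}$, concave $\phi$ and continuous nondecreasing $\chi_j$. The rotated Rastrigin functions of \cite{BRV} are the case $\psi_{jl}=\phi=0$.

(ii) Let $\CK=\{(t,y):|y|\le t\}$ and $\CE(t,y)=f(y)$. Complementary pairs of nonzero vectors have the form $v=s(1,n)$ and $w=s'(1,-n)$ with $|n|=1$. So \eqref{eq:sub} holds exactly when $f$ is convex.

(iii) Let $a_1,\dots,a_n$ have pairwise nonnegative inner products, and let $\CK$ be the cone they generate. Then $\frac12|x|^2-\sum_j\phi_j(\ip{a_j}x)$ is $\CK$-submodular for all convex $\phi_j$, because $\ip{a_j}v\ge0$ and $\ip{a_j}w\ge0$. Such vectors need not lie in any rotated orthant.
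\end{example}

\subsection{Regularity and orientation assumptions}\label{sec:reg}

We use one set of conditions for smooth objectives, denoted by $F$, and another for objectives $\CE$ that are available only through their values.

\begin{assumption}[smooth setting]\label{ass:smooth}
The function $F:\R^D\to\R$ and the anchors $a,b$ satisfy:
\begin{enumerate}
\item[S1] $F$ is $\beta$-smooth and $\CK$-submodular.
\item[S2] $F$ has a global minimizer $x^*\in[a,b]$.
\item[S3] $\ip{\nabla F(y)}{(y-b)^+}\ge0$ for all $y\in\R^D$.
\end{enumerate}
\end{assumption}

Condition S3 says that the gradient flow does not increase the distance to $\{y:y\preceq b\}$. For an orthant, it holds if $\partial_jF(y)\ge0$ whenever $y_j>b_j$. We assume neither uniqueness of the minimizer nor an inverse continuity condition.

\begin{assumption}[derivative-free setting]\label{ass:zero}
A vector $e\in\CK\setminus\{0\}$ is known, and $\CE=\CP+\CQ+\CW$ for unknown functions satisfying:
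\begin{enumerate}
\item[D1] $\CP$ is Lipschitz and $\CK$-submodular, and $-e\preceq\nabla\CP\preceq e$ almost everywhere.
\item[D2] $\CQ(x)=\frac12\ip x{Qx}$ is $\CK$-submodular, the symmetric matrix $Q$ has spectrum in $[0,2]$, and $Qe\in\CK$.
\item[D3] $\CW$ is locally Lipschitz, and $|\nabla\CW(x)|\le\eta(|e|+|x|)$ almost everywhere.
\end{enumerate}
We set $\Gamma=1$ if $\CK=R\,\R_+^D$ and $e$ is a multiple of $R\mathbf 1$ for some orthogonal $R$. In all cases one may take $\Gamma=\sqrt D$.
\end{assumption}

We call $e$ the orienting vector. If $\CP$ is $1$-Lipschitz, the gradient bound in D1 holds for every $e$ whose unit ball lies in $\CK$. For $\CK=R\,\R^D_+$ and $e=R\mathbf 1$, it says that the partial derivatives in the hidden frame are bounded by one. The term $\CQ$ allows quadratic growth, and $\CW$ allows Assumption~\ref{ass:sub} to hold only approximately. Either term may be zero.

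\section{Discussion of the main result}\label{sec:main}

\paragraph{The energy of a chain.}
Write $F^*=F(x^*)$. For a chain $X=(X^0,\dots,X^N)$ and a stiffness $k>0$, define
\[
\CU(X)=\frac1N\sum_{i=0}^{N-1}\frac{F(X^i)+F(X^{i+1})}2-F^*,\qquad
\CT_k(X)=\frac k{2N}\sum_{i=0}^{N-1}|X^{i+1}-X^i|^2,
\]
and $\CV_k=\CU+\CT_k$. Note that $0\le\min_iF(X^i)-F^*\le\CU(X)\le\CV_k(X)$. The gradient of $N\CV_k$ with respect to a free particle, and its normalized total size, are
\[
r^i(X)=\nabla F(X^i)+k(2X^i-X^{i-1}-X^{i+1}),\qquad \CG_k(X)=\frac Nk\sum_{i=1}^{N-1}|r^i(X)|^2 .
\]
With exact gradients, \eqref{eq:scheme} is a gradient step on $N\CV_{k_{h+1}}$, where $k_h=1/(5\alpha_h)$. From \eqref{eq:param} we have $N/2\le(1+\gamma)^H\le N$, and hence
\begin{equation}\label{eq:sched}
k_h\ge16\beta N\ \ (h\le H),\qquad \sum_{h=1}^H\alpha_h\le\frac{2N}\beta,\qquad \Big(1-\frac\gamma3\Big)^H\le(1+\gamma)^{-H/3}\le\Big(\frac2N\Big)^{1/3}.
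\end{equation}

\paragraph{Proof strategy.}
Softening the springs lowers $\CV$ by a multiple of $\CT$, and a gradient step lowers it by a multiple of $\CG$. Theorem~\ref{thm:land} shows that $\CT$ and $\CG$ together control $\CV$. This gives geometric decay in Theorem~\ref{thm:grad}. Smoothing and gradient estimation then lead to Theorem~\ref{thm:zero}.

\subsection{The energy landscape of the chain}\label{sec:land}

\begin{theorem}\label{thm:land}
Let Assumption~\ref{ass:smooth} hold and let $k\ge16\beta N$. Every chain with $X^0=a$ and $X^N=b$ satisfies
\[
\CV_k(X)\le\tfrac83\,\CT_k(X)+22\,\CG_k(X).
\]
\end{theorem}

The chain need not be monotone or lie in $[a,b]$. The right-hand side can be computed without knowing $\CK$ or $F^*$. It is therefore an a posteriori bound on the global optimality gap of the best particle.

\subsection{Global convergence with gradient information}\label{sec:grad}

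\begin{theorem}[dimension-free global convergence]\label{thm:grad}
Let Assumption~\ref{ass:smooth} hold, and run \eqref{eq:scheme}--\eqref{eq:param} with arbitrary vectors $g^i_h$. Put $V_h=\CV_{k_h}(X_h)$ and $\tau_h^2=\frac1N\sum_{i=1}^{N-1}|g^i_h-\nabla F(X^i_h)|^2$. Then
\begin{equation}\label{eq:rec}
V_0\le\tfrac{17}2\beta|b-a|^2,\qquad V_{h+1}\le\Big(1-\frac\gamma3\Big)V_h+\frac{\alpha_{h+1}}2\tau_h^2 .
\end{equation}
In particular, if $\tau_h\le\tau$ for all $h$, then
\[
\min_iF(X^i_H)-\min F\le\frac{11\,\beta|b-a|^2}{N^{1/3}}+\frac{N\tau^2}\beta .
\]
The scheme uses at most $81N^3\log N$ gradients.
\end{theorem}

Some objectives are defined only on an order interval. For these we have the following version, in which all iterates are feasible.

\begin{theorem}[minimization over an order interval]\label{thm:int}
Let $[a,b]$ have nonempty interior, and let $F$ be $\beta$-smooth on $[a,b]$. Suppose that $\Phi(x)=x-\nabla F(x)/\beta$ maps $[a,b]$ into itself and preserves $\preceq$. Then, with exact gradients, all iterates lie in $[a,b]$ and
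\[
\min_iF(X^i_H)-\min_{[a,b]}F\le22\,\beta|b-a|^2N^{-1/3}.
\]
\end{theorem}

The theorem applies, for instance, to the Loewner order on symmetric matrices, which is not a lattice. The replica-symmetric potential of low-rank matrix estimation with a bounded prior \cite{LM} is of this type. Its gradient step is a damped form of the state-evolution map, which is monotone in that order.

The three theorems above are proved in Section~\ref{sec:proofs}.

\subsection{Global convergence of the derivative-free scheme}

Replacing $\CE(x)$ by $\CE(|e|x)/|e|^2$ and $e$ by $e/|e|$ preserves Assumption~\ref{ass:zero}. We therefore describe the scheme for $|e|=1$. Given $\eps\in(0,1]$, set
\[
\kappa=\frac\eps{10},\qquad b=-a=\frac e\kappa,\qquad \beta=\frac{4\Gamma}\kappa,\qquad N=\Big\lceil\Big(\frac{352\,\Gamma}{\kappa^4}\Big)^3\Big\rceil,\qquad B=\Big\lceil\frac{1400\,DN}{\kappa^2}\Big\rceil,
\]
and $\sigma=\kappa/\sqrt D$. At $x=X^i_h$, use
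\begin{equation}\label{eq:est}
g^i_h=\kappa x+\frac1B\sum_{n=1}^B\frac{\CE(x+\kappa s_ne+\sigma\xi_n)-\CE(x+\kappa s_ne-\sigma\xi_n)}{2\sigma}\,\xi_n ,
\end{equation}
with fresh independent samples $s_n\sim\mathrm{Unif}[-1,1]$ and $\xi_n\sim\mathcal N(0,I_D)$. Let $Z$ be the final particle with the smallest value of $\CE$, mapped back to the original scale.

\begin{theorem}[global convergence from function values]\label{thm:zero}
Let Assumption~\ref{ass:zero} hold with $\eta\le\kappa/(7\sqrt N)$. Then
\[
\E\,\max\Big\{0,\ \CE(Z)-\min_{|x|\le|e|}\CE(x)\Big\}\le\eps|e|^2 .
\]
The scheme uses $O\big(D\,\Gamma^{12}\eps^{-50}\log(2\Gamma/\eps)\big)$ evaluations of $\CE$, with an absolute constant, and $O(D)$ arithmetic operations per evaluation.
\end{theorem}

The problem is unconstrained, so $Z$ may lie outside the ball. The case of interest is that the ball contains a global minimizer. For $e=R\mathbf 1$, the ball contains the hidden cube and $|e|^2=D$. When $\Gamma=1$, the numbers $N$ and $H$ and the admissible $\eta$ are independent of $D$. We have not optimized the exponents.

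\begin{proof}
Let $|e|=1$. By \eqref{eq:norm}, $\CP$ is $1$-Lipschitz. Define
\[
\bar\CP(x)=\E\,\CP(x+\kappa se+\sigma\xi),\qquad F(x)=\bar\CP(x)+\CQ(x)+\tfrac\kappa2|x|^2 .
\]
Then $|\bar\CP-\CP|\le2\kappa$ and $-e\preceq\nabla\bar\CP\preceq e$. Both $\bar\CP$ and $F$ are $\CK$-submodular, and $F$ is coercive.

\emph{Step 1: condition S1.} Gaussian integration by parts gives
\[
M:=\nabla^2\bar\CP(x)=\sigma^{-1}\E\big[\nabla\CP(x+\kappa se+\sigma\xi)\,\xi^\top\big],
\]
so $\|M\|\le\sqrt D/\kappa$. In the orthant case $\Gamma=1$, we work in the hidden frame, where $e=\mathbf 1/\sqrt D$ and $|\partial_j\CP|\le1/\sqrt D$. The formula above gives $|M_{jj}|\le1/\kappa$. Integrating over $s$ gives
\[
Me=\tfrac1{2\kappa}\,\E\big[\nabla\CP(x+\kappa e+\sigma\xi)-\nabla\CP(x-\kappa e+\sigma\xi)\big],
\]
so $|\sum_lM_{jl}|\le1/\kappa$. The off-diagonal entries are nonpositive, and hence $\sum_l|M_{jl}|\le3/\kappa$. In both cases $\|M\|\le3\Gamma/\kappa$. Since $2+\kappa\le1/\kappa$, the function $F$ is $\beta$-smooth.

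\emph{Step 2: conditions S2 and S3.} Put $w=(y-b)^+$ and $v=(y-b)^-$, so that $y=b+w-v$. Using $\kappa b=e$,
\[
\ip{\nabla F(y)}w=\ip{\nabla\bar\CP(y)+e}w+\ip{Qb}w+\ip{Qw}w-\ip{Qv}w+\kappa|w|^2\ge\kappa|w|^2 .
\]
Here the first three inner products are nonnegative by D1 and D2, and $\ip{Qv}w\le0$ by Lemma~\ref{lem:flow}. This proves S3 and shows that every critical point is $\preceq b$. The same argument for $F(-\,\cdot)$ shows that every critical point is $\succeq a$. Thus S2 holds.

\emph{Step 3: the gradient error.} The conditional mean of \eqref{eq:est} is $\nabla F(x)+\E\nabla\CW(x+\kappa se+\sigma\xi)$. The bias is therefore at most $2\eta(1+|x|)$.

Fix $s$, and let $\varphi(\xi)$ be the difference quotient in \eqref{eq:est}. It is odd, so it has mean zero. Since $|\nabla\CE(y)|\le3(1+|y|)$ and $\E|\xi|^4\le3D^2$, we have $t:=(\E|\nabla\varphi|^4)^{1/2}\le16(1+|x|)^2$. Put $p=(\E\varphi^4)^{1/2}$. The Gaussian Poincar\'e inequality $\operatorname{Var}f\le\E|\nabla f|^2$, applied to $\varphi^2$ and to $\varphi$, gives $p^2\le4pt+t^2$, and so $p\le5t$. By Cauchy--Schwarz, $\E[\varphi^2|\xi|^2]\le140D(1+|x|)^2$. Altogether,
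\begin{equation}\label{eq:mse}
\E\big[|g^i_h-\nabla F(x)|^2\,\big|\,X_h\big]\le\Big(4\eta^2+\frac{140D}B\Big)(1+|x|)^2\le\frac{\kappa^2}{5N}(1+|x|)^2 .
\end{equation}
Moreover, $F(x)-F^*\ge F(x)-F(0)\ge\frac\kappa2|x|^2-|x|\ge\frac\kappa4|x|^2-\frac1\kappa$. This implies
\begin{equation}\label{eq:coer}
(1+|x|)^2\le9\kappa^{-2}\,(1+F(x)-F^*) .
\end{equation}
From \eqref{eq:mse} and \eqref{eq:coer}, $\E[\tau_h^2\mid X_h]\le\frac9{5N}(1+V_h)$.

\emph{Step 4: conclusion.} With $c_h=9\alpha_{h+1}/(10N)$, the recursion \eqref{eq:rec} gives
\[
\E V_{h+1}\le(1-\gamma/3)\exp(2c_h)\,\E V_h+c_h .
\]
By \eqref{eq:sched}, $\sum_hc_h\le\kappa/2$ and $(1-\gamma/3)^HV_0\le176\,\Gamma\kappa^{-3}N^{-1/3}\le\kappa/2$. Hence $\E V_H\le2\kappa$.

Let $Z'$ be the final particle with the smallest value of $F$, and let $|x|\le1$. Then $F(Z')\le F^*+V_H\le F(x)+V_H$, so
\[
(\CP+\CQ)(Z')\le(\CP+\CQ)(x)+V_H+5\kappa .
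\]
By D3, $|\CW(y)-\CW(0)|\le\frac\eta2(1+|y|)^2$. Together with \eqref{eq:coer} and $\eta\le\kappa^7$, this gives $\CW(Z')-\CW(x)\le\kappa(1+V_H)$. Therefore $\CE(Z)\le\CE(Z')\le\CE(x)+6\kappa+2V_H$, and $\E[6\kappa+2V_H]\le\eps$. The number of evaluations is at most $2BNH+N+1$.
\end{proof}

In two broad cases, the orienting vector can be computed from function values.

\begin{corollary}[no side information]\label{cor:free}
Let $\eps,\delta\in(0,1]$. In each of the following cases, an algorithm that is given no cone, frame or orienting vector finds a point with $\CE(Z)\le\min_{|x|\le1}\CE(x)+\eps$, with probability at least $2/3$. Its cost is polynomial in $D$, $1/\eps$ and, in case (i), $1/\delta$.
\begin{enumerate}
\item[(i)] \emph{Strict submodularity.} $\CE$ is $1$-Lipschitz and $\CK$-submodular with $\CK=\CK^*$. The Hessian $M$ of $x\mapsto\E\,\CE(x+\xi)$ at $0$, where $\xi\sim\mathcal N(0,I_D)$, satisfies $\ip v{Mw}\le-\delta|v||w|$ for all complementary pairs.
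\item[(ii)] \emph{Elastic networks.} For some orthogonal $R$,
\[
\CE(Ry)=\sum_jg_j(y_j)+\frac c2|y|^2+\frac12\sum_{j<l}J_{jl}(y_j-y_l)^2 ,
\]
where the $g_j$ are $1$-Lipschitz, $c\ge0$, $J_{jl}\ge0$, and the last two terms together have a Hessian of norm at most one.
\end{enumerate}
\end{corollary}

For an orthant, the condition in (i) says that the off-diagonal entries of $M$ in the hidden frame are at most $-\delta$. In (ii), the interaction graph is arbitrary and need not be connected. Other radii and Lipschitz constants reduce to these by scaling.

\begin{proof}
In each case, we construct with probability at least $0.85$ a vector $e$ for which Assumption~\ref{ass:zero} holds and $1\le|e|\le\Lambda$, with $\Lambda$ polynomial. Theorem~\ref{thm:zero} with $\Gamma=\sqrt D$ and accuracy $\eps/(10\Lambda^2)$, followed by Markov's inequality, then proves the claim.

(i) We have $\|M\|\le1$. The matrix $A=M-\lambda_{\min}(M)I$ has spectrum in $[0,2]$ and satisfies the same strict inequality as $M$. For every $u$,
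\begin{equation}\label{eq:perron}
\ip u{Au}=\ip{u^++u^-}{A(u^++u^-)}-4\ip{u^+}{Au^-}\ge4\delta|u^+||u^-| .
\end{equation}
A unit vector $z\in\ker A$ therefore lies in $\CK$ or $-\CK$, and we may take $z\in\CK$. Let $\rho$ be the minimum of $\ip zw$ over unit vectors $w\in\CK$, attained at $w$. By self-duality, the ball of radius $\rho$ around $z$ lies in $\CK$. So $v=z-\rho w$ and $w$ are complementary, and
\[
0=\ip w{Az}\le-\delta\sqrt{1-\rho^2}+2\rho .
\]
Thus $\rho\ge\delta/3$.

If $u\perp z$ is a unit vector, then $\rho|u^\pm|\le\ip z{u^\pm}=\ip z{u^\mp}\le|u^\mp|$. Hence $|u^+||u^-|\ge\rho/2$, and by \eqref{eq:perron} the spectral gap of $A$ is at least $2\delta^2/3$.

Now $M=\E[(\CE(\xi)-\CE(0))(\xi\xi^\top-I)]$, and the integrand has second moment polynomial in $D$. An empirical mean of polynomially many samples thus satisfies $\|\hat M-M\|\le\delta^3/30$ with probability $0.9$. The Davis--Kahan theorem \cite{YWS} bounds the distance from its lowest unit eigenvector $\hat z$ to $\{z,-z\}$ by $2^{3/2}\|\hat M-M\|$ divided by the gap. This is at most $\delta/6$. So the unit ball around $e=6\hat z/\delta$ lies in $\CK$ or in $-\CK$. Assumption~\ref{ass:zero} holds for that cone, with $\CP=\CE$.

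(ii) We write vectors in the hidden frame, which the construction itself does not use. The quadratic part has Hessian $cI+\CL$, where $\CL$ is the graph Laplacian of $J$. The remaining part is $\sqrt D$-Lipschitz. Let $\zeta>0$ be inverse polynomial, to be fixed below. By polarization, $O(D^2)$ evaluations at a polynomially large radius determine $cI+\CL$ up to an error of norm $\zeta/(4\sqrt D)$. Subtracting the smallest eigenvalue gives a positive semidefinite matrix $\hat\CL$ with $\|\hat\CL-\CL\|\le\zeta/(2\sqrt D)$.

Let $\Pi$ be the spectral projector of $\hat\CL$ for $[0,\zeta]$, and put $e=20D^{3/2}\Pi\xi$. Since $\CL\mathbf 1=0$, we have $|(I-\Pi)\mathbf 1|\le\frac12$. So each row of $\Pi$ has sum at least $\frac12$ and norm at least $1/(2\sqrt D)$. Each $e_j$ is then a centered Gaussian with standard deviation at least $10D$. With probability at least $1-0.08-\frac1{16}>0.85$, we have $|e_j|\ge1$ for all $j$ and $|e|\le\Lambda:=80D^2$.

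Let $\CK$ be the orthant containing $e$. Split $\CL=\CL_0+\CL_1$, where $\CL_1$ collects the edges with $e_je_l<0$. On these edges $(e_j-e_l)^2\ge4$, while $|\CL e|\le2\zeta|e|$. Their total weight is therefore at most $\ip e{\CL e}/4\le\zeta\Lambda^2/2$. It follows that $\|\CL_1\|\le\zeta\Lambda^2$ and $|\CL_0e|\le\eta:=3\zeta\Lambda^3$. Choose $\zeta$ so that this $\eta$ is admissible in Theorem~\ref{thm:zero}, and set
\[
\CP(y)=\sum_jg_j(y_j),\qquad Q=(c+\eta)I+\CL_0,\qquad \CW(y)=\tfrac12\ip y{(\CL_1-\eta I)y} .
\]
Condition D1 holds because $\CP$ is separable and $|e_j|\ge1$. Condition D2 holds because $\CL_0$ couples only coordinates on which $e$ has the same sign, and $|(\CL_0e)_j|\le\eta|e_j|$. Condition D3 holds because $\|\CL_1-\eta I\|\le\eta$.
\end{proof}

\section{Proof details for Sections~\ref{sec:land} and~\ref{sec:grad}}\label{sec:proofs}

Throughout this section, $k\ge16\beta N$ and we normalize $F^*=0$. Thus $F\ge0$, $F(x^*)=0$ and $\nabla F(x^*)=0$. We omit the subscript $k$ and abbreviate
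\[
\Omega(X)=\tfrac18\CT(X)+8\,\CG(X).
\]

\subsection{Proof of Theorem~\ref{thm:land}}

\subsubsection{An almost conserved quantity}

For a chain $X$, put $u_i=X^{i+1}-X^i$. The discrete form of the quantity in Remark~\ref{rem:mech} is
\[
P_i(X)=\tfrac12\big(F(X^i)+F(X^{i+1})\big)-\tfrac k2|u_i|^2,\qquad 0\le i<N .
\]
The average of these $N$ numbers is $\CU(X)-\CT(X)$. At the two ends we also define
\begin{align*}
P_{-1}(X)&=F(X^0)+\tfrac12\ip{\nabla F(X^0)}{u_0}-\tfrac k2|u_0|^2,\\
P_N(X)&=F(X^N)-\tfrac12\ip{\nabla F(X^N)}{u_{N-1}}-\tfrac k2|u_{N-1}|^2 .
\end{align*}

\begin{lemma}\label{lem:cons}
For every chain $X$, any two of the numbers $P_{-1}(X),\dots,P_N(X)$ differ by at most $\Omega(X)$.
\end{lemma}

\begin{proof}
Let $0<i<N$, so that $r^i=\nabla F(X^i)-k(u_i-u_{i-1})$. Expanding $F(X^{i\pm1})$ around $X^i$ gives
\[
\big|P_i-P_{i-1}-\tfrac12\ip{r^i}{u_i+u_{i-1}}\big|\le\tfrac\beta4\big(|u_i|^2+|u_{i-1}|^2\big).
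\]
Likewise, $|P_0-P_{-1}|\le\frac\beta4|u_0|^2$ and $|P_N-P_{N-1}|\le\frac\beta4|u_{N-1}|^2$. Recall that $\sum_i|u_i|^2=2N\CT/k$ and $\sum_i|r^i|^2=k\CG/N$. By Cauchy--Schwarz,
\[
\sum_{i=0}^N|P_i-P_{i-1}|\le\sqrt{2\CT\CG}+\frac{\beta N}k\,\CT\le\Big(\frac\CT{16}+8\CG\Big)+\frac\CT{16}=\Omega .\qedhere
\]
\end{proof}

\subsubsection{Comparison at the upper anchor}

If $Y^0=x^*$, then $P_{-1}(Y)\le0$. The next lemma passes this bound to a second chain through their common anchor.

\begin{lemma}\label{lem:anchor}
Suppose that $\nabla F(b)\in\CK$. Let $X$ and $Y$ be chains with $X^N=Y^N=b$, $Y^0=x^*$ and $X^{N-1}\preceq Y^{N-1}$. Then
\[
\CU(X)-\CT(X)\le\Omega(X)+\Omega(Y)+\tfrac k2\big|(Y^{N-1}-b)^+\big|^2 .
\]
\end{lemma}

\begin{proof}
Put $u=b-X^{N-1}$ and $z=Y^{N-1}-b$, so that $u+z\in\CK$. Since $z^-\in\CK\subset\CK^*$, we have $0\le\ip{z^-}{u+z}=\ip{z^-}u-|z^-|^2$. Hence $|z^-|\le|u|$, and $|z|^2\le|u|^2+|z^+|^2$. Acuteness also gives $\ip{\nabla F(b)}{u+z}\ge0$. Therefore
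\[
P_N(X)-P_N(Y)=-\tfrac12\ip{\nabla F(b)}{u+z}+\tfrac k2\big(|z|^2-|u|^2\big)\le\tfrac k2|z^+|^2 .
\]
By Lemma~\ref{lem:cons}, $\CU(X)-\CT(X)\le P_N(X)+\Omega(X)$ and $P_N(Y)\le P_{-1}(Y)+\Omega(Y)\le\Omega(Y)$. The claim follows by combining these three bounds.
\end{proof}

\subsubsection{A companion chain from an obstacle problem}

The following chain is used only in the analysis. Its construction is the one step that uses submodularity.

\begin{lemma}\label{lem:comp}
Let Assumption~\ref{ass:smooth} hold, and let $X$ be a chain from $a$ to $b$. There is a chain $Y$ from $x^*$ to $b$, with $Y^i\succeq X^i$ for all $i$, such that
\[
\CT(Y)\le\CV(X),\qquad \CG(Y)\le\CG(X),\qquad k\,\big|(Y^{N-1}-b)^+\big|^2\le\CG(X).
\]
\end{lemma}

\begin{proof}
Let $Y$ minimize $\CV$ among the chains with $Y^0=x^*$, $Y^N=b$ and $Y^i\in X^i+\CK$ for $0<i<N$. A minimizer exists because this set is closed and nonempty, $F\ge0$, and $\CT$ is coercive in the free particles. Put $\Delta^i=Y^i-X^i$. Since $a\preceq x^*$, we have $\Delta^i\in\CK$ for all $0\le i\le N$.

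\emph{Energy.} Put $z_i=X^i-x^*$ and $\hat Y^i=x^*+z_i^+=X^i+z_i^-$. This chain is admissible, because $(a-x^*)^+=0$ and $(b-x^*)^+=b-x^*$. Applying \eqref{eq:sub} at the point $x^*-z_i^-$ to the pair $(z_i^-,z_i^+)$ gives
\[
F(\hat Y^i)+F(x^*-z_i^-)\le F(x^*)+F(X^i).
\]
As $x^*$ is a global minimizer, $F(\hat Y^i)\le F(X^i)$. As $z\mapsto z^+$ is $1$-Lipschitz, $\CT(\hat Y)\le\CT(X)$. Thus $\CT(Y)\le\CV(Y)\le\CV(\hat Y)\le\CV(X)$.

\emph{Residual.} Let $0<i<N$ and $q^i=r^i(Y)$. First-order optimality over the cone $X^i+\CK$ says that $q^i\in\CK^*$ and $\ip{q^i}{\Delta^i}=0$. So $(\Delta^i,q^i)$ is a complementary pair, and
\[
\ip{q^i}{q^i-r^i(X)}=\ip{q^i}{\nabla F(X^i+\Delta^i)-\nabla F(X^i)}-k\ip{q^i}{\Delta^{i-1}+\Delta^{i+1}}\le0
\]
by Lemma~\ref{lem:flow}(b). Hence $|q^i|\le|r^i(X)|$, which gives $\CG(Y)\le\CG(X)$.

\emph{Overshoot.} Put $\omega_i=|(Y^i-b)^+|$. Then $\omega_0=\omega_N=0$. We claim that, for $0<i<N$,
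\begin{equation}\label{eq:kato}
k(2\omega_i-\omega_{i-1}-\omega_{i+1})\le|q^i| .
\end{equation}
This is clear if $\omega_i=0$. Otherwise, let $w=(Y^i-b)^+/\omega_i$, a unit vector in $\CK^*$. Then $\ip w{Y^j-b}\le\omega_j$ for all $j$, with equality for $j=i$. The left side of \eqref{eq:kato} is therefore at most
\[
k\ip w{2Y^i-Y^{i-1}-Y^{i+1}}=\ip w{q^i}-\ip w{\nabla F(Y^i)}\le|q^i| ,
\]
where we used S3. Multiply \eqref{eq:kato} by $i/N$ and sum over $0<i<N$. The left side telescopes to $k\omega_{N-1}$, so $k\omega_{N-1}\le\sum_i|q^i|\le\sqrt{k\,\CG(X)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:land}]
Taking $y=b+tw$ with $w\in\CK^*$ in S3 and letting $t\downarrow0$ shows that $\nabla F(b)\in\CK^{**}=\CK$. Let $Y$ be the chain from Lemma~\ref{lem:comp}. Both $\Omega(X)$ and $\Omega(Y)$ are at most $\frac18\CV(X)+8\CG(X)$. Lemma~\ref{lem:anchor} now gives
\[
\CV(X)-2\CT(X)=\CU(X)-\CT(X)\le\tfrac14\CV(X)+\tfrac{33}2\CG(X).
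\]
Rearranging proves the theorem.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:grad} and~\ref{thm:int}}

\begin{lemma}\label{lem:step}
Let $\CV$, $\CT$ and $\CG$ be evaluated at the chain $X_h$ with stiffness $k_{h+1}$. Then
\[
V_h=\CV+\gamma\CT,\qquad V_{h+1}\le V_h-\gamma(\CT+8\CG)+\tfrac12\alpha_{h+1}\tau_h^2 .
\]
\end{lemma}

\begin{proof}
The identity follows from $k_h=(1+\gamma)k_{h+1}$. Write $k=k_{h+1}$ and $\alpha=\alpha_{h+1}$. As a function of the free particles, $N\CV_k$ is smooth with constant $\beta+4k\le5k=1/\alpha$. The update is $X^i_{h+1}=X^i_h-\alpha(r^i+d^i)$, where $d^i=g^i_h-\nabla F(X^i_h)$. Hence
\[
NV_{h+1}\le N\CV+\sum_i\Big(-\alpha\ip{r^i}{r^i+d^i}+\frac\alpha2|r^i+d^i|^2\Big)=N\CV-\frac\alpha2\sum_i|r^i|^2+\frac\alpha2\sum_i|d^i|^2 .
\]
Finally, $\frac\alpha{2N}\sum_i|r^i|^2=\CG/(10N^2)=8\gamma\CG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
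The initial particles and $x^*$ lie in $[a,b]$. By \eqref{eq:norm}, $|X^i_0-x^*|\le|b-a|$, so $\CU(X_0)\le\frac\beta2|b-a|^2$. Since $k_0=16\beta N^2$, we have $\CT_{k_0}(X_0)=8\beta|b-a|^2$. This gives the bound on $V_0$.

In the notation of Lemma~\ref{lem:step}, Theorem~\ref{thm:land} and $\gamma\le\frac13$ give $V_h\le3\CT+22\CG\le3(\CT+8\CG)$. Inserting this in that lemma proves the recursion \eqref{eq:rec}. The final estimate follows from \eqref{eq:sched} and $\frac{17}2\cdot2^{1/3}<11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
The interval is compact by \eqref{eq:norm}. Let $x^*$ minimize $F$ on it. Since $\Phi(x^*)\in[a,b]$ and $F(\Phi(x^*))\le F(x^*)-|\nabla F(x^*)|^2/(2\beta)$, we have $\nabla F(x^*)=0$. Also, $\Phi(b)\preceq b$ gives $\nabla F(b)\in\CK$.

Let $Y_h$ be generated by the same scheme with anchors $x^*$ and $b$. The update can be written as the convex combination
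\[
X^i_{h+1}=\tfrac15X^{i-1}_h+\tfrac15X^{i+1}_h+\big(\tfrac35-\alpha_{h+1}\beta\big)X^i_h+\alpha_{h+1}\beta\,\Phi(X^i_h).
\]
By induction, $a\preceq X^i_h\preceq Y^i_h\preceq b$ for all $i$ and $h$. Lemmas~\ref{lem:cons}, \ref{lem:anchor} and~\ref{lem:step} apply, because their proofs use $F$ only on segments between iterates. At stiffness $k_{h+1}$, the first two give
\[
\CU(X_h)-\CT(X_h)\le\Omega(X_h)+\Omega(Y_h),\qquad \CU(Y_h)-\CT(Y_h)\le\Omega(Y_h).
\]
Let a tilde denote the sum of a quantity over the two chains. Adding the inequalities gives $\tilde\CV-2\tilde\CT\le2\tilde\Omega\le\frac14\tilde\CV+16\tilde\CG$. Hence $\tilde\CV\le\frac83\tilde\CT+22\tilde\CG$. As in the previous proof, $\tilde V_{h+1}\le(1-\gamma/3)\tilde V_h$ and $\tilde V_0\le17\beta|b-a|^2$. The claim follows from \eqref{eq:sched}.
\end{proof}

\section{Limits on learning the structure}\label{sec:limits}

We first show that the orienting vector in Theorem~\ref{thm:zero} cannot be dropped without a further hypothesis, such as those of Corollary~\ref{cor:free}.

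\begin{proposition}
There is a family of objectives, each satisfying D1 with $\CE=\CP$, $\CK=R\,\R^D_+$ and $e=R\mathbf 1$ for some orthogonal $R$, and each with global minimum $\CE(e)=-D/2$, that has the following property. Every randomized algorithm that is not given $e$ and makes $n$ evaluations returns, for some member of the family, a point of negative value with probability at most $(n+1)\exp(-D/8)$.
\end{proposition}

\begin{proof}
Let $\chi$ be the projection of $\R$ onto $[-1,1]$. For $e\in\{-1,1\}^D$, put
\[
\CE_e(x)=-\max\Big\{0,\ \sum_j\chi(e_jx_j)-\frac D2\Big\}.
\]
In the coordinates $y_j=e_jx_j$, this is a concave function of a sum of nondecreasing functions. So it is submodular, and its partial derivatives are bounded by one.

Let $e$ be uniformly random. For fixed $x$, Hoeffding's inequality gives $\mathbb P(\CE_e(x)\ne0)\le\exp(-D/8)$. Run the algorithm on the zero function. Its $n$ queries and its output are independent of $e$. If $\CE_e$ vanishes at all of these points, then the run on $\CE_e$ is identical and returns a point of value zero. A union bound finishes the proof.
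\end{proof}

The second result is an obstacle to first aligning the coordinates and then optimizing. It concerns exact frames. Recall that a matrix is \emph{completely positive} if it is the Gram matrix of entrywise nonnegative vectors. Dickinson and Gijben \cite{DG} proved that deciding whether a rational symmetric matrix is completely positive is NP-hard.

\begin{proposition}\label{prop:np}
Given rational vectors $a_1,\dots,a_n$ and offsets $t_1,\dots,t_n$, it is NP-hard to decide whether $\CE(x)=\frac12|x|^2-\sum_j|\ip{a_j}x-t_j|$ is submodular in some orthonormal frame.
\end{proposition}

\begin{proof}
Let $A$ be a rational symmetric $n\times n$ matrix. We may assume that it is positive semidefinite and entrywise nonnegative, since otherwise it is not completely positive. We can compute rational vectors $a_j\in\R^D$ with Gram matrix $A$ in polynomial time. To do so, take a rational $LDL^\top$ factorization and write each pivot $p/q=pq/q^2$ as a sum of rational squares, using the binary expansion of $pq$. Pad with zeros so that $D\ge n(n+1)/2$, and choose any offsets.

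In the frame $R$, the $(l,m)$ mixed distributional derivative of the $j$th summand is a positive measure on a hyperplane times $-(R^\top a_j)_l(R^\top a_j)_m$. Summands that share a hyperplane have parallel $a_j$, so there is no cancellation. Hence $\CE$ is submodular in this frame exactly when there are signs $s_j$ with $s_jR^\top a_j\in\R^D_+$ for all $j$.

In that case, $(s_is_jA_{ij})$ is completely positive. This matrix equals $A$, because both are entrywise nonnegative. Conversely, suppose $A$ is completely positive. By Carath\'eodory's theorem, it is the Gram matrix of nonnegative vectors in $\R^D$. These differ from the $a_j$ by an orthogonal map, which provides the frame.
\end{proof}

\section{Conclusions}\label{sec:concl}

Full separability is the equality case of an inequality that already makes global minimization tractable. That inequality says that the gradient flow preserves an order, and it includes both submodularity and convexity. A finite chain with nearest-neighbor consensus exploits it at polynomial cost and never identifies the order. For this class, one orienting vector takes the place of the alignment sought in \cite{BRV}, and in the cases of Corollary~\ref{cor:free} that vector can be computed.

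The results have three limitations. The exponents in $\eps$ are large, and we have not tested the scheme numerically. Arbitrary nonconvex components of dimension two or more, which \cite{BRV} allows, need not satisfy \eqref{eq:sub}. Oblique changes of variables, which \cite{FR} allows, do not preserve \eqref{eq:sub} in general. It remains open whether a function that is submodular in an unknown oblique frame can be minimized in polynomial time from one orienting vector.

\end{document}
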